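\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}

\title{Competing time series: A short proof of a corrected risk bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garnier's model of competition between time series comes with a risk bound for the empirical risk minimizer over a class $S$ of weight functions. This bound does not depend on $S$, and it is false as stated. This article gives a short, self-contained proof of a corrected bound. With Garnier's explicit constants, it is enough to replace $\log(1/\delta)$ by $\log((|S|-1)/\delta)$, and the dimension and two of the three terms can then be removed. With arbitrary moment constants, the leading factor $1+\tau$ is also replaced, by a factor at most $4$. Two counterexamples show that neither change can be omitted.
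\end{abstract}

\section{Introduction}

When similar products share a market, the sales of one are partly taken from the others. Garnier \cite{Gar} models this by giving each product a weight, computed by a function $\phi$, and drawing its sales from a Poisson distribution with mean proportional to that weight. The main theorem of \cite{Gar} concerns the function $\widehat\phi$ that minimizes the empirical risk over a class $S$ containing the true function $\phi^*$. It asserts that, with probability $1-\delta$ and with $u=\log(1/\delta)$,
\begin{equation}\label{eq:claim}
R(\widehat\phi)-R(\phi^*)\le(1+\tau)\left(\sqrt{\frac{2V_2u}{n}}+\frac{\sqrt{2V_1u}}{n}+\frac{2MK_{n-1}(\rho)u}{n}\right).
\end{equation}
Here $K_t(\rho)=(1-\rho^t)/(1-\rho)$, and the other symbols are recalled below.

This statement cannot be proved as it stands. The argument in \cite{Gar} bounds a deviation probability at the random function $\widehat\phi$ by the supremum of the deviation probabilities at fixed functions. That step ignores overfitting, and its conclusion fails. We therefore prove a corrected statement.

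Our proof compares two forecasts directly. The loss of each one is unbounded, but the difference of the losses is bounded, and so is the effect of the present state on all expected future differences. To reach Garnier's explicit constants, no moment of the Poisson distribution beyond its mean is needed.

Section \ref{sec:model} recalls the model. Section \ref{sec:risk} contains the corrected theorem and its entire proof. Section \ref{sec:ex} gives the counterexamples, and the appendix serves only the second of them.

\subsection*{Previous Work}

The only argument for \eqref{eq:claim} that we know is the one in \cite{Gar}. It combines a contraction lemma, two lemmas on moments of all orders, and a variant, not proved there, of the Bernstein inequality of Alquier, Doukhan and Fan \cite{ADF}. That inequality treats separately Lipschitz functions of a whole trajectory. It extends the martingale method of Dedecker and Fan \cite{DF}; see also \cite{DGW}. The risk bounds of \cite{ADF} itself do contain an entropy term.

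Our backward induction is the one of \cite{DF,ADF}, specialized to a sum. It can also be read as a finite-horizon form of the Poisson equation used by Glynn and Ormoneit \cite{GO}. The closest Hoeffding inequality is that of Sandri\'c and \v{S}ebek \cite{SS}, for bounded Lipschitz functions of homogeneous chains. The exponential estimates are classical \cite{Hoe,BLM}, as is the subtraction of a reference loss in median estimation.

What is added here is the observation that, in this model, one induction with a truncated distance makes the martingale increments bounded. This removes both moment lemmas and the imported concentration theorem.

\paragraph{Notation.} Throughout, $\|\cdot\|$ is the $\ell^1$ norm on $\mathbb{R}^d$, and $n\ge2$.

\section{Model}\label{sec:model}

\subsection{Sales and forecasts}

The levels $s(t)>0$ and the covariates $\theta_{i,t}\in\mathbb{R}^p$ are deterministic. A weight function $\phi:\mathbb{R}_+\times\mathbb{R}^p\to\mathbb{R}_+$ turns the sales $x\in\mathbb{N}^d$ of date $t$ into the forecast
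\[
m_t^\phi(x)=s(t+1)\frac{w}{1+\|w\|},\qquad w_i=\phi\Big(\frac{x_i}{s(t)},\theta_{i,t+1}\Big).
\]
Write $m_t^*=m_t^{\phi^*}$. Let the $\epsilon_{i,t}$ be independent Poisson processes of rate $1$, independent of $X_1$. The sales follow
\[
X_{t+1}=Y_t(X_t),\qquad Y_t(x)=\big(\epsilon_{i,t+1}(m_t^*(x)_i)\big)_{1\le i\le d}.
\]
The empirical risk and the risk are
\[
R_n(\phi)=\frac1n\sum_{t=2}^n\|X_{t+1}-m_t^\phi(X_t)\|,\qquad R(\phi)=\E[R_n(\phi)].
\]
We denote by $\widehat\phi$ any minimizer of $R_n$ over $S\ni\phi^*$, and by $R(\widehat\phi)$ the function $R$ evaluated at $\widehat\phi$. In \cite{Gar} the covariates inside $R_n$ are indexed by $t$ instead of $t+1$. All our arguments apply to either convention.

\subsection{Assumptions}

As in \cite{Gar}, we assume that for all $t$, all $\phi\in S$ and all $z,z',\theta$,
\begin{equation}\label{eq:lip}
\frac{s(t+1)}{s(t)}\le\tau_s,\qquad|\phi(z,\theta)-\phi(z',\theta)|\le\tau|z-z'|,\qquad3\tau\tau_s\le\rho<1.
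\end{equation}
The middle condition is written there as a bound on the derivative and used in this Lipschitz form. Let $B$ be an upper bound for $s(1),\dots,s(n+1)$, and put
\[
a=\tau\tau_s<\frac13,\qquad D=\min(d,2)\,B,\qquad L=2\,\frac{1+a}{1-a}\le4.
\]
The constant $L$ is chosen so that $L=2+a(L+2)$.

The moment conditions of \cite{Gar} are needed only for the second part of our theorem. With primes denoting independent copies, let
\[
G=\E\big[\|X_1-X_1'\|\,\big|\,X_1\big],\qquad H_t(x)=\E\big[\|Y_t(x)-Y_t'(x)\|\,\big|\,Y_t(x)\big].
\]
These conditions ask for $M,V_1,V_2>0$ such that, for all $t$, $x$ and integers $k\ge2$,
\begin{equation}\label{eq:mom}
\E[G^k]\le\frac{k!}{2}V_1M^{k-2},\qquad\E[H_t(x)^k]\le\frac{k!}{2}V_2M^{k-2}.
\end{equation}
The \emph{explicit constants} are the values $M=d\max(1,eB)$ and $V_2=4M^2$ of \cite[Lemma 2]{Gar}, where the latter is misprinted as $V_1$.

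\section{Risk bounds for the empirical risk minimizer}\label{sec:risk}

\subsection{Contraction for a truncated distance}

Set $\Delta(x,x')=\min(a\|x-x'\|,D)$.

\begin{lem}\label{lem:one}
For all $\phi\in S$, $1\le t\le n$ and $x,x'\in\mathbb{N}^d$,
\[
\|m_t^\phi(x)-m_t^\phi(x')\|\le\Delta(x,x'),\qquad\E\|Y_t(x)-Y_t(x')\|\le\Delta(x,x').
\]
\end{lem}

\begin{proof}
Let $\pi(w)=w/(1+\|w\|)$. We have
\[
\pi(w)-\pi(w')=\frac{w-w'+(\|w'\|-\|w\|)\,\pi(w')}{1+\|w\|}.
\]
By symmetry we may take $\|w'\|\le\|w\|$. Then $\|\pi(w')\|\le\|w\|$, and the identity shows that $\pi$ is $1$-Lipschitz. By \eqref{eq:lip}, $m_t^\phi$ is $a$-Lipschitz. Moreover, all forecasts lie in $\{v\in\mathbb{R}_+^d:\|v\|\le B\}$, which has diameter $D$. This gives the first bound. The second follows, since $\E|\epsilon(\lambda)-\epsilon(\lambda')|=|\lambda-\lambda'|$ for a Poisson process $\epsilon$ of rate $1$.
\end{proof}

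Fix $\phi\in S$. Define the excess losses by $g_1=0$ and
\[
g_t(x,y)=\|y-m_t^\phi(x)\|-\|y-m_t^*(x)\|,\qquad2\le t\le n.
\]
By the triangle inequality, $|g_t|\le D$ and $g_t$ is $2$-Lipschitz in $y$. Starting from $h_{n+1}=0$, define for $t=n,\dots,1$
\[
f_t(x,y)=g_t(x,y)+h_{t+1}(y),\qquad h_t(x)=\E\,f_t(x,Y_t(x)).
\]
Thus $h_t(x)$ is the expected excess loss still to come from state $x$ at date $t$.

\begin{lem}\label{lem:two}
For $1\le t\le n$, the function $f_t(x,\cdot)$ is $L$-Lipschitz, and
\[
|h_t(x)-h_t(x')|\le(L+2)\,\Delta(x,x').
\]
\end{lem}

\begin{proof}
The displayed inequality holds for $h_{n+1}$. If it holds for $h_{t+1}$, then $f_t(x,\cdot)$ is Lipschitz with constant $2+a(L+2)=L$. The first bound of Lemma \ref{lem:one} then gives
\[
|f_t(x,y)-f_t(x',y')|\le2\Delta(x,x')+L\|y-y'\|.
\]
Put $y=Y_t(x)$ and $y'=Y_t(x')$, take expectations, and use the second bound.
\end{proof}

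\subsection{The corrected bound}

\begin{theorem}\label{thm}
Assume \eqref{eq:lip} and $2\le|S|<\infty$. Let $\delta\in(0,1)$ and $u=\log\frac{|S|-1}{\delta}$.
\begin{enumerate}
\item[(i)] For any law of $X_1$, with probability at least $1-\delta$,
\[
R(\widehat\phi)-R(\phi^*)\le4D\sqrt{\frac{2u}{n}}.
\]
\item[(ii)] Under \eqref{eq:mom}, with probability at least $1-\delta$,
\[
R(\widehat\phi)-R(\phi^*)\le L\sqrt{\frac{2V_2u}{n}}+\frac{\sqrt{2V_1u}}{n}+\frac{LMu}{n}.
\]
\end{enumerate}
\end{theorem}

\begin{rem}
For the explicit constants, $\sqrt{V_2}\ge2edB\ge4D$. So (i) gives \eqref{eq:claim}, with the corrected $u$, using its first term alone. Since $D\le2B$, the factor $d$ disappears.

For arbitrary constants and $n\ge3$, we have $L\le2(1+3a)\le2K_{n-1}(\rho)$. So the last two terms of (ii) are at most those of \eqref{eq:claim}, and only the leading factor is larger. The same holds for $n=2$: there $f_1$ and $f_2$ are $2$-Lipschitz in $y$, and the proof gives (ii) with $2$ in place of $L$.
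\end{rem}

\begin{proof}
Fix $\phi\in S$, and let $Z=n(R_n(\phi)-R_n(\phi^*))$. Put
\[
\xi_0=h_1(X_1)-\E\,h_1(X_1),\qquad\xi_t=f_t(X_t,X_{t+1})-h_t(X_t)\quad(1\le t\le n).
\]
By the definition of $h_t$, these are martingale differences. Their sum telescopes to $Z-\E Z$.

We use Chernoff's method. Suppose that $Z-\E Z$ is a sum of martingale differences $\zeta_t$ with
\begin{equation}\label{eq:mgf}
\log\E[e^{-\beta\zeta_t}\mid\text{past}]\le\frac{v_t\beta^2}{2(1-c\beta)}\qquad(\beta>0,\ c\beta<1)
\end{equation}
for constants $v_t>0$ and $c\ge0$. Let $v=\sum_tv_t$. Successive conditioning and Markov's inequality, at $1/\beta=c+\sqrt{v/(2u)}$, give
\begin{equation}\label{eq:tail}
\Pro[\E Z-Z>r]\le e^{-u},\qquad r=\frac u\beta+\frac{v\beta}{2(1-c\beta)}=\sqrt{2vu}+cu.
\end{equation}

\emph{Case (i).} Take the $n$ differences $\xi_0+\xi_1,\xi_2,\dots,\xi_n$. The first equals $h_2(X_2)-\E\,h_2(X_2)$. By Lemma \ref{lem:two}, each $h_t$ takes its values in an interval of length $6D$. As $|g_t|\le D$, each difference lies, given the past, in an interval of length $8D$. The second derivative in $\beta$ of the left side of \eqref{eq:mgf} is the variance of a law on this interval, hence at most $16D^2$ (this is Hoeffding's lemma). So \eqref{eq:mgf} holds with $v_t=16D^2$ and $c=0$, and $r=4D\sqrt{2nu}$.

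\emph{Case (ii).} Take the differences $\xi_0,\dots,\xi_n$. Lemma \ref{lem:two} gives $|\xi_t|\le LH_t(X_t)$ for $t\ge1$. It also shows that $h_2$ is $2$-Lipschitz, so $h_1(x)=\E\,h_2(Y_1(x))$ is $2a$-Lipschitz and $|\xi_0|\le G$. Expanding the exponential and using \eqref{eq:mom}, we get for $t\ge1$
\[
\E[e^{-\beta\xi_t}\mid\text{past}]\le1+\frac{V_2}{2}\sum_{k\ge2}(L\beta)^kM^{k-2}=1+\frac{L^2V_2\beta^2}{2(1-LM\beta)}.
\]
The same computation applies to $\xi_0$, with $1$ and $V_1$ in place of $L$ and $V_2$. So \eqref{eq:mgf} holds with $c=LM$ and $v=V_1+nL^2V_2$, and $r\le L\sqrt{2nV_2u}+\sqrt{2V_1u}+LMu$.

In either case, apply \eqref{eq:tail} to each of the $|S|-1$ functions other than $\phi^*$. With probability at least $1-\delta$, every $\phi\in S$ satisfies
\begin{equation}\label{eq:unif}
R(\phi)-R(\phi^*)\le R_n(\phi)-R_n(\phi^*)+\frac rn.
\end{equation}
At $\phi=\widehat\phi$, the right side is at most $r/n$.
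\end{proof}

\begin{rem}[Infinite classes]
Let $S$ be any class satisfying \eqref{eq:lip}, and let $\eta>0$. Choose $N$ elements of $S$ such that, for each $\phi\in S$, one of them, say $\psi$, satisfies $\|m_t^\phi(x)-m_t^\psi(x)\|\le\eta(1+\|x\|)$ for all $t\le n$ and all $x$. A finite choice exists, because forecasts are bounded and only the states with $\|x\|<D/\eta$ matter. Then
\[
|R_n(\phi)-R_n(\psi)|\le\eta W,\qquad W=\frac1n\sum_{t=2}^n(1+\|X_t\|),\qquad\E W\le1+B.
\]
Apply \eqref{eq:unif} to the $N$ chosen functions, and Markov's inequality to $W$. Each bound of Theorem \ref{thm} then holds with probability at least $1-2\delta$, with $u=\log(N/\delta)$ and an additional term $2\eta(1+B)/\delta$.
\end{rem}

\section{Counterexamples to the original bound}\label{sec:ex}

In both examples, $d=1$, $X_1=0$, $s$ is constant, and the weights do not depend on past sales. Hence \eqref{eq:lip} holds with $\tau_s=1$ and $\tau=\rho=0$. Any forecast $m\in[0,s)$ is available, through the weight $m/(s-m)$. The true forecast is a constant $\lambda$, so $X_2,X_3,\dots$ are independent Poisson variables of mean $\lambda$. They have exponential moments, so \eqref{eq:mom} holds with constants independent of $n$.

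\subsection{The size of the class}

The first example is a hypercube construction of the kind usual in lower bounds. Take $s=2$, $\lambda=\log2$, $\theta_{1,t}=t$ and $n-1=k\ell$. Split the forecast dates into $k$ blocks of length $\ell$, and put $\eta=1/(7\sqrt\ell)$. Let $S$ consist of $2^k$ weight functions, one for each way of choosing the forecast $\lambda$ or $1+\eta$ on each block.

\begin{prop}
With probability at least $1-e^{-k/512}$,
\[
R(\widehat\phi)-R(\phi^*)\ge\frac{1}{400\sqrt\ell}\ge\frac1{400}\sqrt{\frac{\log|S|}{n}}.
\]
\end{prop}

\begin{proof}
Let $\sigma(0)=-1$ and $\sigma(y)=1$ for $y\ge1$. Since $e^{-\lambda}=1/2$, the $\sigma(X_t)$, $t\ge2$, are independent fair signs. For $y\in\mathbb{N}$,
\[
|y-1-\eta|-|y-\lambda|\le\eta-(1-\lambda)\sigma(y).
\]
As $(1-\lambda)/2>1/7$, the minimizer chooses $1+\eta$ on every block whose sum of signs $T$ is at least $\sqrt\ell/2$. We have $\E T^2=\ell$ and $\E T^4\le3\ell^2$, so the Cauchy--Schwarz inequality gives
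\[
\tfrac34\ell\le\E\big[T^2\mathbf 1_{\{T^2\ge\ell/4\}}\big]\le\ell\sqrt{3\,\Pro[T^2\ge\ell/4]}.
\]
By symmetry, $\Pro[T\ge\sqrt\ell/2]\ge3/32$. The blocks are independent. By Hoeffding's inequality, at least $k/16$ of them receive the forecast $1+\eta$, except with probability at most $e^{-2k/32^2}$.

The function $m\mapsto\E|X_2-m|$ is constant on $[0,1]$ and has slope $2\Pro[X_2\le1]-1=\lambda$ on $[1,2]$. The excess risk is therefore at least $k\ell\lambda\eta/(16n)\ge\lambda/(224\sqrt\ell)\ge1/(400\sqrt\ell)$. Finally, $1/\ell\ge k/n\ge\log|S|/n$.
\end{proof}

Take $\ell=1$ and let $k\to\infty$. The excess risk stays above $1/400$ with probability tending to one, while the right side of \eqref{eq:claim} tends to zero for fixed $\delta$. This disproves the original statement, including for the explicit constants. Other values of $\ell$ show that the order $\sqrt{\log|S|/n}$ in Theorem \ref{thm} is attained.

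\subsection{The leading factor}

When $|S|=2$, the corrected $u$ equals $\log(1/\delta)$. Even then, \eqref{eq:claim} can fail for arbitrary moment constants. Take $s=3$ and $\lambda=0.1$, and let $S=\{\phi^*,\phi\}$, where $\phi$ always forecasts $2$. By Lemma \ref{lem:poisson} in the appendix, \eqref{eq:mom} holds with $M=1/3$, $V_1=1$ and $V_2=0.135$.

\begin{prop}
For $n=50j+1$ with $j$ large, and $\delta=e^{-1.57n}$, inequality \eqref{eq:claim} fails with probability greater than $\delta$.
\end{prop}

\begin{proof}
The excess loss $|y-2|-|y-0.1|$ equals $1.9$, $0.1$ or $-1.9$ according as $y=0$, $y=1$ or $y\ge2$. These cases have probabilities $p_0=e^{-0.1}$, $p_1=0.1e^{-0.1}$ and $p_2=1-p_0-p_1$. As $n\to\infty$,
\[
R(\phi)-R(\phi^*)\to1.9(p_0-p_2)+0.1p_1>1.71,
\]
whereas the right side of \eqref{eq:claim} tends to $\sqrt{0.27\cdot1.57}+\frac23\cdot1.57<1.70$. So, for large $n$, \eqref{eq:claim} fails whenever $\widehat\phi=\phi$.

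If the three cases occur $15j-1$, $19j$ and $16j+1$ times, the total excess loss is $-3.8$, and $\widehat\phi=\phi$. By Stirling's formula, this has probability $e^{-n(I+o(1))}$, where
\[
I=0.30\log\frac{0.30}{p_0}+0.38\log\frac{0.38}{p_1}+0.32\log\frac{0.32}{p_2}=1.566\ldots<1.57.\qedhere
\]
\end{proof}

\section{Conclusion}

The risk bound of \cite{Gar} needs a term for the size of the class. Once that term is restored, the bound with the explicit constants follows from one backward induction and Hoeffding's lemma, in a form free of the dimension and of any condition on $X_1$. The same induction handles arbitrary moment constants, with a leading factor $L\le4$. This factor cannot be replaced by $1+\tau$, but we do not claim that $L$ is its best value.

\begin{thebibliography}{DGW04}

\bibitem[ADF19]{ADF} P. Alquier, P. Doukhan and X. Fan. Exponential inequalities for nonstationary Markov chains. \emph{Dependence Modeling} 7, 2019. arXiv:1808.08811.

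\bibitem[BLM13]{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[DF15]{DF} J. Dedecker and X. Fan. Deviation inequalities for separately Lipschitz functionals of iterated random functions. \emph{Stochastic Processes and their Applications} 125, 2015.

\bibitem[DGW04]{DGW} H. Djellout, A. Guillin and L. Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. \emph{Annals of Probability} 32, 2004.

\bibitem[Gar20]{Gar} R. Garnier. Concurrent Neural Network: A model of competition between times series. arXiv:2009.14610, 2020.

\bibitem[GO02]{GO} P. W. Glynn and D. Ormoneit. Hoeffding's inequality for uniformly ergodic Markov chains. \emph{Statistics \& Probability Letters} 56:143--146, 2002.

\bibitem[Hoe63]{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58:13--30, 1963.

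\bibitem[SS21]{SS} N. Sandri\'c and S. \v{S}ebek. Hoeffding's inequality for non-irreducible Markov models. arXiv:2111.14233, 2021.

\end{thebibliography}

\section{Appendix}
\subsection{Moment constants for the second counterexample}

\begin{lem}\label{lem:poisson}
Let $Y,Y'$ be independent Poisson variables of mean $\lambda=0.1$, and let $H=\E[\,|Y-Y'|\mid Y]$. Then, for every integer $k\ge2$,
\[
\E[H^k]\le\frac{k!}{2}\cdot0.135\cdot3^{2-k}.
\]
\end{lem}

\begin{proof}
If $Y=0$, then $H=\lambda$. If $Y=y\ge1$, then
\[
H=y-\lambda+2\E(Y'-y)^+\le y-\lambda+2(\lambda-1+e^{-\lambda})\le y-\lambda+\lambda^2\le y.
\]
With $c_k=3^k\E[Y^k]/k!$, it therefore suffices to show that $c_k+0.3^k/k!\le0.6075$ for $k\ge2$. The identity $\E[Y^{k+1}]=\lambda\E[(Y+1)^k]$ gives
\[
c_0=1,\qquad c_{k+1}=\frac{0.3}{k+1}\sum_{i=0}^k\frac{3^i}{i!}\,c_{k-i}.
\]
Rounded upwards, $c_1,\dots,c_6$ are $0.3$, $0.495$, $0.590$, $0.595$, $0.559$ and $0.513$. If $k\ge6$ and $c_1,\dots,c_k\le0.6$, then
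\[
c_{k+1}\le\frac{0.3}{7}\Big(0.6e^3+\frac{3^6}{6!}\Big)<0.6.
\]
Hence $c_k\le0.6$ for all $k\ge1$. For $k=2$, the quantity to be bounded is $0.54$. For $k\ge3$, it is at most $0.6+0.0045$.
\end{proof}

\end{document}
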